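# TAMENESS OF THE UNSMOOTHED WEIGHTED TOTAL VARIATION MODEL FOR PIECEWISE ANALYTIC IMAGES AND WEIGHTS ON A RECTANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted total variation model on a rectangle is studied without smoothing and without discretizing the reconstruction, for both the anisotropic ($\ell^1$) and the isotropic total variation. Data and weights range over finite-dimensional spaces of piecewise analytic functions, the weights being continuous and positive. The forward operator is a multiple of the identity plus a finite rank operator built from such functions. It is shown that, on compact parameter sets, the exact solution is definable in an o-minimal structure, jointly in the space variable, the data and the weight. Hence the reconstruction has a uniformly bounded number of analytic pieces, and these are classified in the $\ell^1$ case. The solution map is semismooth on the parameter space, and at each of its points it is directionally differentiable in all function space directions. For finite-dimensional weights and finitely many subanalytic averaging windows, the unsmoothed bilevel problem for choosing the weight has finitely many stationary values.

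**Key words.** Image restoration, weighted total variation, bilevel optimization, o-minimal structure, directional differentiability, semismoothness.

**AMS subject classifications.** 94A08, 49K40, 49Q20, 49J52, 03C64, 32B20

## 1. Introduction.

Total variation regularization [21] recovers an image by balancing a fidelity term against the variation of the reconstruction. If the balance may change from point to point, one arrives at the problem

$$\text{(P)}\qquad \text{minimize}\quad \frac12\int_\Omega|Ku-f|^2+\frac\mu2\int_\Omega|u|^2+\int_\Omega\alpha|\mathcal Du|\quad\text{over }u\in BV(\Omega).$$

Here $\alpha$ is a positive continuous weight, $\mu\ge0$, and $B:=K^*K+\mu I$ is invertible on $L^2(\Omega)$. Hintermüller and Rautenberg [17] measure $\mathcal Du$ in the $\ell^1$-norm and derive the Fenchel predual of (P). Its solutions $\mathbf p$ satisfy $\operatorname{div}\mathbf p=Bu-K^*f$. They then choose $\alpha$ by the bilevel problem

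$$(\mathbb P)\qquad\text{minimize}\quad j(u)+\frac\lambda p|\alpha|^p_{W^{1,p}(\Omega)}\quad\text{over admissible }\alpha,\quad\text{s.t. }u\text{ solves (P)},$$

where $j$ penalizes local variances of the residual that leave a prescribed corridor.

The optimality conditions in [17] concern a smoothed lower-level problem. Two of the questions left open there concern (P) itself. The first asks which features a local choice of $\alpha$ produces in the reconstruction. The second asks whether the solution depends differentiably on $\alpha$, at least in a generalized sense.

We answer both questions on a rectangle for piecewise analytic data and weights, and for the operators $K$ of Assumption 2.2. This setting includes all pixel images, noisy or not, and all continuous finite element weights. It covers denoising and, with $\mu>0$, reconstruction from finitely many Fourier or Haar coefficients. Both the $\ell^1$-norm and the Euclidean norm are treated. Only the input is finite-dimensional: (P) is solved exactly over $BV(\Omega)$.

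The main result, Theorem 5.2, states that $(z,f,\alpha)\mapsto u(f,\alpha)(z)$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ when $(f,\alpha)$ ranges over a compact subanalytic part of such a finite-dimensional space. It has the following consequences.

(i) The reconstruction is analytic on each of a bounded number of pieces. In the $\ell^1$ case, on each piece it depends on one coordinate only or satisfies $Bu=K^*f\pm\partial_x\alpha\pm\partial_y\alpha$ (Corollary 5.3).

(ii) At every such pair $(f,\alpha)$, both $u$ and $\operatorname{div}\mathbf p$ are Hadamard directionally differentiable in all directions of $L^2(\Omega)\times(H^1(\Omega)\cap C(\overline\Omega))$. On the finite-dimensional parameter space they are semismooth. No strict complementarity or other nondegeneracy is required (Theorem 6.2).

(iii) Suppose that the weights in $(\mathbb P)$ are restricted to such a space, that $j$ uses finitely many subanalytic windows, and that $p$ is rational. Then $(\mathbb P)$ has finitely many stationary values, and the projected subgradient method accumulates only at stationary points (Theorem 7.1).

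The obstacle is chattering. A level line of $u$ consists of arcs of a few explicit types, but it might switch between them arbitrarily often near a curve along which the data degenerate. Such degeneracies cannot be avoided when $f$ and $\alpha$ vary. We exclude chattering by a combinatorial argument that does not depend on the nature of the degeneracy.

Concerning earlier work, the closest structural result is that of Łasica, Moll and Mucha [19]. For the $\ell^1$ model with a constant weight, they show that data which are piecewise constant on rectangles yield solutions of the same kind. They also use rectilinear approximations of level sets, as we do in section 4.2. Variable weights are analyzed in one dimension in [16], and their effect on the jump set in [18]. The geometry of the isotropic model is studied in [4, 5], and the stability of piecewise constant solutions under a nondegeneracy condition in [10]. Differentiability with respect to the weight is known after smoothing [6] and after discretization [12]. The difficulty of passing from discrete results to $BV(\Omega)$ is pointed out in [11].

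Finiteness of switchings is a classical theme in other settings. We mention Sussmann's theorem on planar analytic time-optimal control [22] and the work of Albrecht and Berg on geodesics around analytic obstacles [1]. These results concern a fixed analytic problem, whereas we need discontinuous data and bounds that are uniform in parameters. The exchange inequality (3.1) is the well-known Monge property of planar shortest paths; see, e.g., [14]. We are not aware of an earlier use of it together with o-minimality.

Section 2 collects the assumptions and tools. The switching bound is proved in section 3 and applied to level sets in section 4. Section 5 contains the main theorem. Sensitivity and the bilevel problem are treated in sections 6 and 7.

## 2. Notations and preliminaries.

Throughout, $\Omega=(0,L_1)\times(0,L_2)$, points are written $z=(x,y)$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. Vectors in the total variation are measured either in the $\ell^1$-norm (*the $\ell^1$ case*) or in the Euclidean norm (*the Euclidean case*), and $|\cdot|_*$ is the dual norm. We put $\mathrm{TV}_\alpha(u):=\int_\Omega\alpha|\mathcal Du|$ and $X:=H^1(\Omega)\cap C(\overline\Omega)$. For $BV$ functions we refer to [2].

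**2.1. Tame sets.** *Subanalytic* always means globally subanalytic, i.e., definable in $\mathbb R_{\mathrm{an}}$. *Definable* means definable in the larger structure $\mathbb R_{\mathrm{an},\exp}$. Both structures are o-minimal, and (T1) and (T2) below hold in each of them; see [13].

**(T1)** The class is closed under first-order constructions, such as projections, infima and limits, and it admits choice functions. Functions of one variable are piecewise smooth and monotone. In particular, their one-sided limits and derivatives exist in $[-\infty,\infty]$.

**(T2)** Finitely many sets and functions admit a finite cylindrical decomposition into $C^k$ cells on which the functions are $C^k$. In the subanalytic case one may replace $C^k$ by analytic. Cells are connected manifolds, and their nonempty fibers are cells. Hence the members of a family decompose into a bounded number of cells.

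**(T3)** If $\psi(z,c)$ is subanalytic and integrable in $z\in\mathbb R^n$ for every $c$, then $c\mapsto\int\psi(z,c)\,\mathrm dz$ is definable [7, 8].

**2.2. The data.**

**Definition 2.1.** *A function on $\Omega$ is piecewise analytic if there are finitely many disjoint open subanalytic subsets of $\Omega$, with closures covering $\overline\Omega$, such that on each of them the function agrees with one that is real analytic near the closure of that set.*

Curved edges, junctions and cusps are allowed. A piecewise analytic function that is continuous on $\overline\Omega$ is Lipschitz.

**Assumption 2.2.** *$V$ and $W$ are finite-dimensional spaces of piecewise analytic functions, with $W\subset C(\overline\Omega)$. Further, $K=kI+T$, where $k\in\mathbb R$ and the ranges of $T$ and $T^*$ lie in $V$. The operator $B=K^*K+\mu I$ is invertible.*

This assumption is in force from now on. It gives $B=\beta I+Q$, where $\beta=k^2+\mu>0$ and $Q$ is self-adjoint with range in $V$. We write $W_+:=\{\alpha\in W:\min\alpha>0\}$, and $u(a)$ denotes the solution of (P) for $a=(f,\alpha)$.

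We fix open pieces $\Omega_i$ common to all functions in $V+W$ and put $\Sigma:=\overline\Omega\setminus\bigcup_i\Omega_i$. After cutting along finitely many horizontal and vertical lines, each $\Omega_i$ is a band between two graphs over an $x$-interval. We may also assume that each $\varphi|_{\Omega_i}$, $\varphi\in V+W$, extends analytically to a neighborhood of a closed rectangle containing $\Omega_i$. Summing primitives over the bands then shows that $\int_0^y\varphi(x,y')\,\mathrm dy'$ is subanalytic and that

$$\int_0^y\varphi(x,y')\,\mathrm dy'=\varphi_i(x,y)+\chi_i(x)\quad\text{on }\Omega_i,\tag{2.1}$$

with $\varphi_i$ analytic near $\overline{\Omega_i}$ and $\chi_i$ bounded and subanalytic.

**2.3. Duality and level sets.** For $d\in L^2(\Omega)$ and positive $\alpha\in X$, let $u[d,\alpha]$ minimize $\frac12(Bu,u)-(d,u)+\mathrm{TV}_\alpha(u)$. Thus $u(f,\alpha)=u[K^*f,\alpha]$. By [17, Lemma 3.3 and Theorem 3.4], and [15] in the Euclidean case, for $u=u[d,\alpha]$ there is $\mathbf p\in H_0(\operatorname{div})$ with

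$$Bu=d+\operatorname{div}\mathbf p,\qquad|\mathbf p|_*\le\alpha,\qquad G(u)=0,\tag{2.2}$$

where $G(w):=\mathrm{TV}_\alpha(w)+(w,\operatorname{div}\mathbf p)$. The bound on $\mathbf p$ alone implies $G\ge0$ on $BV(\Omega)$.

**Lemma 2.3.** *For $\tau\in X$ let $G_\tau(w):=\int_\Omega\tau\alpha|\mathcal Dw|+(w,\operatorname{div}(\tau\mathbf p))$. Then $G_\tau\ge0$ if $\tau\ge0$, and $|G_\tau|\le|\tau|_{L^\infty}G$ in general.*

*Proof.* Since $\mathbf p$ is bounded, $\tau\mathbf p\in H_0(\operatorname{div})$. If $\min\tau>0$, then $|\tau\mathbf p|_*\le\tau\alpha$ gives $G_\tau\ge0$, and the case $\tau\ge0$ follows by a limit. As $G_\tau$ is linear in $\tau$, it remains to apply this to $|\tau|_{L^\infty}\pm\tau$. ∎

Let $S(f,\alpha)$ be the solution of the denoising problem, in which $K=I$ and $\mu=0$. We use the following standard facts; see [4, 18]. The map $S(\cdot,\alpha)$ is firmly nonexpansive in $L^2(\Omega)$ and nonexpansive in $L^\infty(\Omega)$. For $u=S(f,\alpha)$ and $s\in\mathbb R$, the sets $\{u>s\}$ and $\{u\ge s\}$ are the smallest and the largest minimizer of

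$$\mathcal E_s(E):=\mathrm{TV}_\alpha(1_E)+\int_E(s-f).\tag{2.3}$$

In particular, the minimizer is unique for all but countably many $s$.

## 3. A bound on the number of switchings.

A path that oscillates around a curve splits into excursions above and below it. We show in this section that, if the best costs on the two sides are definable, then boundedly many changes of side suffice.

**Lemma 3.1.** *For every definable family of sets $Z\subset\mathbb R^2$ there is a number $N$ with the following property. If $x_1<\dots<x_k$ and $t_1<\dots<t_{k+1}$, and the segments $\{x_i\}\times[t_i,t_{i+1}]$ lie alternately in $Z$ and in its complement, then $k\le N$.*

*Proof.* Decompose the plane into cells compatible with $Z$, cylindrically over the second coordinate $t$. By (T2) there is $n$, independent of $Z$, such that the $t$-axis splits into at most $n$ points and $n$ open intervals, with at most $n$ cells over each. Over an interval these cells are continuous graphs and the bands between them, ordered by increasing $x$. Group consecutive cells on which $1_Z$ has the same value into maximal blocks.

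A segment lying over this interval can pass from a cell only to an adjacent cell. If $1_Z$ is constant on it, it therefore stays in one block. Segments $i$ and $i+1$ contain the points $(x_i,t_{i+1})$ and $(x_{i+1},t_{i+1})$, at which $1_Z$ differs. So the second segment lies in a strictly later block. Hence at most $n$ segments lie over one interval. Each of the points on the $t$-axis belongs to at most two of the intervals $[t_i,t_{i+1}]$, and $k\le n^2+2n$ follows. ∎

**Proposition 3.2.** *For every definable family of pairs of functions $m^+,m^-$ on triangles $\{l_0\le l\le r\le r_0\}$ there is a number $N$ with the following property. Suppose that both functions of a pair are Lipschitz, vanish for $l=r$, and satisfy*

$$m(l,r')+m(l',r)\le m(l,r)+m(l',r')\qquad\text{for }l\le l'\le r\le r'.\tag{3.1}$$

*Then the infimum of $\sum_{i=1}^km^{\sigma_i}(t_{i-1},t_i)$ over all $k$, all partitions $l_0=t_0\le\dots\le t_k=r_0$ and all signs $\sigma_i$ is attained with $k\le N$.*

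*Proof.* Fix $k_0$. By continuity, the minimum over $k\le k_0$ is attained. Take a minimizer with the least $k$. It suffices to bound $k$ independently of $k_0$ and of the pair.

We may assume $k\ge2$. The intervals are then nondegenerate, and merging two neighbors, with either sign, strictly increases the sum. By (3.1) with $l'=r$, the signs alternate.

Let $\partial m$ denote the right derivative in the first variable. It exists by (T1) and is finite. By (3.1), $t\mapsto\partial m(x,t)$ is nondecreasing for $t>x$. Suppose that $\sigma_i=-$ and $\sigma_{i+1}=+$, and set

$$\psi(x):=m^+(x,t_{i+1})-m^-(x,t_i),\qquad t_{i-1}\le x\le t_i.$$

Since merging with the sign $+$ is strictly worse, $\psi(t_{i-1})>\psi(t_i)$. Thus $\psi'(x_i)<0$ for some $x_i\in(t_{i-1},t_i)$. For every $t\in[t_i,t_{i+1}]$ we obtain

$$\partial m^+(x_i,t)\le\partial m^+(x_i,t_{i+1})<\partial m^-(x_i,t_i)\le\partial m^-(x_i,t).$$

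So $\{x_i\}\times[t_i,t_{i+1}]$ lies in $Z:=\{(x,t):x<t,\ \partial m^+(x,t)<\partial m^-(x,t)\}$. If $\sigma_i=+$, the symmetric argument gives a segment disjoint from $Z$. The sets $Z$ form a definable family, and Lemma 3.1 bounds $k-1$. ∎

## 4. The level set problem.

We now consider (2.3). Let $A\subset V\times W_+$ be compact and subanalytic, let $M>\max_A|f|_{L^\infty}$, and write

$$\theta=(s,f,\alpha)\in\Theta:=[-M,M]\times A.$$

All constants, and all numbers called *bounded*, are independent of $\theta$. For each $\theta$ we define a closed set $\Sigma_\theta$ of dimension one and a class of *free arcs*.

* In the $\ell^1$ case, $\Sigma_\theta$ is the union of $\Sigma$ and the boundaries of the sets $\{\pm(s-f+e\cdot\nabla\alpha)>0\}$, $e\in\{-1,1\}^2$. A free arc is a horizontal or vertical segment in some $\overline{\Omega_i}$.
* In the Euclidean case, $\Sigma_\theta:=\Sigma$. A free arc is an arc in some $\overline{\Omega_i}$, of length at most $\eta_0$, that solves the Euler–Lagrange equation $\alpha H+\nabla\alpha\cdot\nu=f-s$. Here $\nu$ is a unit normal, $H$ is the corresponding curvature, and $f$, $\alpha$ are the analytic extensions from $\Omega_i$.

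We fix $\eta_0$ so small that the solutions of this equation exist up to length $2\eta_0$ and depend analytically on $\theta$ and on the initial point and direction. In both cases the sets $\Sigma_\theta$ and the free arcs form subanalytic families.

In this section all objects are extended by even reflection to the torus $\mathbb T$ made of four copies of $\Omega$, and periodically to the plane.

**4.1. Local path problems.** A *patch* consists of an open square, Cartesian coordinates $(x,y)$ parallel to its sides, and numbers $\kappa\in(0,1]$ and $\eta>0$. We require the following.

* In the $\ell^1$ case, $\kappa=1$ and the $y$-axis points along some $e\in\{-1,1\}^2$.
* In the Euclidean case, no arc of $\Sigma$ in the square has a slope of modulus in $(\kappa/4,\kappa]$. Moreover, $\eta\le\eta_0/2$, and $\eta$ is small in terms of $\kappa$ and $\Theta$, as specified in the proof below.

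A *path* is a $\kappa$-Lipschitz function $y$ on an interval of length at most $\eta$, which we identify with its graph. Its *diamond* is the parallelogram filled by all paths with the same endpoints. Its cost is

$$\mathcal C(y):=\int L(x,y,y')\,\mathrm dx,\qquad L(x,y,y'):=\alpha(x,y)\,n(y')+\int_0^y(s-f)(x,\tilde y)\,\mathrm d\tilde y,$$

where $n(y')\,\mathrm dx$ is the perimeter element. In the Euclidean case $n(y')=(1+y'^2)^{1/2}$. In the $\ell^1$ case $n(y')=\sqrt2$ for $|y'|\le1$, so that $L$ does not depend on $y'$ and

$$\partial_yL=s-f+e\cdot\nabla\alpha.\tag{4.1}$$

A path is *$N$-simple* if it lies in the union of $\Sigma_\theta$ and $N$ free arcs. By (T2), the $N$-simple paths in a patch form a subanalytic family. By (T3), the cost is definable on this family.

**Proposition 4.1.** *For every patch there is $N$ with the following property. Let $\theta\in\Theta$, and let $\gamma$ be a path whose diamond lies in the square. In the Euclidean case assume $|\gamma'|\le\kappa/4$. Then there is an $N$-simple path with the same endpoints and cost at most $\mathcal C(\gamma)$.*

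*Proof. Step 1: Walls.* By (T2), the $x$-axis splits into boundedly many intervals, over each of which the part of $\Sigma_\theta$ in the square consists of boundedly many disjoint $C^2$ graphs. We call them *walls*. After subdividing, each wall $g$ is either *flat*, with $|g'|\le\kappa$ throughout, or *steep*, with $|g'|>\kappa$ throughout. In the Euclidean case flat walls satisfy $|g'|\le\kappa/4$. In that case we also arrange that

$$R_g:=\partial_yL(x,g,g')-\tfrac{\mathrm d}{\mathrm dx}\partial_{y'}L(x,g,g'),$$

computed with the data of either adjacent band, has a constant sign, possibly zero.

The difference between a path and a steep wall is strictly monotone. Cut $\gamma$ at the ends of the intervals and where it meets a steep wall. This produces boundedly many pieces, and it suffices to treat one of them. All paths with the endpoints of this piece stay on the same side of each steep wall as the piece does. Let $g_1<\dots<g_q$ be the flat walls not separated from the piece by a steep wall, and put $g_0=-\infty$, $g_{q+1}=+\infty$.

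For $i<j$ and two endpoints in the diamond of the piece, let $\Pi_{ij}$ be the problem of minimizing $\mathcal C$ among the paths with these endpoints and $g_i\le y\le g_j$. These paths stay in the diamond. If $\Pi_{ij}$ is feasible, it has a minimizer by compactness and convexity in $y'$.

In the $\ell^1$ case we call every minimizer *regular*. In the Euclidean case a minimizer is regular if its Lipschitz constant is less than $\kappa$. We prove the following by induction on $j-i$:

$(*)$ *If $\Pi_{ij}$ has a regular minimizer, then it has an $N$-simple minimizer, with $N$ bounded.*

*Step 2: A slope estimate in the Euclidean case.* Let $y$ solve $\Pi_{ij}$. Let $\ell$ be its chord over a subinterval $J$ of length $r$, and suppose that $g_i\le\ell\le g_j$ on $J$. Since $\alpha$ is Lipschitz, $f$ is bounded and $n$ is uniformly convex on $[-1,1]$, comparison with $\ell$ gives

$$0\ge c\int_J|y'-\ell'|^2-Cr\int_J|y'-\ell'|.$$

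It follows that

$$|y-\ell|\le Cr^2\quad\text{on }J.\tag{4.2}$$

On the open set $\{g_i<y<g_j\}$ all sufficiently short chords are admissible. Hence $|y''|\le C$ there.

Suppose that a component of this set ends on $g_i$ at an interior point $x_0$. We claim that it is tangent to $g_i$ there. Otherwise, since $y\ge g_i$ on both sides of $x_0$, the chord over $[x_0-r,x_0+r]$ exceeds $y(x_0)$ by at least $c'r$ for some $c'>0$ and all small $r$. On the maximal interval around $x_0$ where this chord lies above $y$, it is admissible. This contradicts (4.2). The same argument applies to $g_j$.

Now suppose that the line through the endpoints has slope of modulus at most $\kappa/4$. Each component is the whole interval or is tangent to a flat wall at one end. So $|y'|\le\kappa/4+C\eta$ on it. On the contact sets $|y'|\le\kappa/4$ a.e. We require $C\eta\le\kappa/2$, and then $y$ is regular. In particular, $(*)$ for $\Pi_{0,q+1}$ implies the proposition.

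*Step 3: The case $j=i+1$.* In the $\ell^1$ case, (4.1) has a constant sign between the two walls within the diamond. Hence the largest or the smallest feasible path is a minimizer. The largest is the minimum of $g_{i+1}$ and two lines of slopes $\pm1$ through the endpoints, and the smallest is analogous. These lines are horizontal or vertical in the original coordinates. So both paths are 2-simple.

In the Euclidean case let $y$ be a regular minimizer. Away from the two walls it solves the Euler–Lagrange equation. We show that the set of interior contact points with $g:=g_i$ is connected.

Suppose first that $R_g\ge0$. Between two interior contact points, Taylor expansion and integration by parts give

$$\mathcal C(y)-\mathcal C(g)\ge\int R_g\,(y-g)+c\int|y'-g'|^2-C\int|y-g|^2.$$

For small $\eta$, Poincaré's inequality and minimality force $y=g$ there.

Suppose next that $R_g<0$. If a free part of $y$ ended on $g$ at an interior point, it would be tangent there by Step 2. At that point the Euler–Lagrange equation would give $\partial^2_{y'}L\,(y''-g'')=R_g<0$, contradicting $y\ge g$. So the interior contact set is empty or the whole open interval.

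The upper wall is treated symmetrically. Thus $y$ has at most three free parts and is 3-simple.

*Step 4: The induction step.* Let $j>i+1$, put $g:=g_{i+1}$, and let $y$ be a regular minimizer. If $y$ does not meet $g$, the induction hypothesis applies. Otherwise let $l_0$ and $r_0$ be the first and last contact abscissae. The parts of $y$ before $l_0$ and after $r_0$ each lie on one side of $g$. They are regular minimizers of smaller problems and can be replaced by simple paths.

For $l_0\le l\le r\le r_0$, let $m^+(l,r)$ and $m^-(l,r)$ be the values of $\Pi_{i+1,j}$ and $\Pi_{i,i+1}$ with endpoints $(l,g(l))$ and $(r,g(r))$. These problems are feasible, since $g$ is a path, and their minimizers are regular by Step 2. By induction, $m^\pm$ are minima over $N'$-simple paths with $N'$ bounded. They therefore belong to a definable family that does not depend on $\theta$ or $\gamma$.

We check the hypotheses of Proposition 3.2 for $m^+$; the argument for $m^-$ is symmetric. Let $l\le l'\le r\le r'$. Minimizers over $[l,r]$ and $[l',r']$ meet in $[l',r]$, because both lie above $g$ and have their endpoints on it. Exchanging their tails gives (3.1).

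Extending a path along $g$ gives $m^+(l,r)\le m^+(l',r)+C(l'-l)$. Conversely, let $v$ be feasible over $[l,r]$. Then $\tilde v(x):=\min\{v(x),g(l')+\kappa(x-l')\}$ is feasible over $[l',r]$. The difference $v-\tilde v$ is nonincreasing, from at most $2\kappa(l'-l)$ to zero. Since $L$ is bounded and Lipschitz in $(y,y')$, we get $m^+(l',r)\le m^+(l,r)+C(l'-l)$. The same holds for the right endpoint, so $m^+$ is Lipschitz.

Finally, replace all but finitely many excursions of $y$ in $[l_0,r_0]$ by $g$. The cost changes by at most a constant times the total length of the replaced intervals. Hence the infimum in Proposition 3.2 is at most the cost of $y$ over $[l_0,r_0]$. It is attained by a partition into boundedly many intervals. Concatenating the corresponding $N'$-simple minimizers proves $(*)$. ∎

**4.2. Minimizers of bounded complexity.**

**Theorem 4.2.** *There is $N$ such that, for every $\theta\in\Theta$, the functional (2.3) has a minimizer $E$ with $\mathcal D1_E$ supported in the union of $\Sigma_\theta$ and $N$ free arcs.*

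*Proof.* The energy of a subset of $\mathbb T$ is at least the sum of the energies of its four restrictions, with equality for sets obtained by reflection. So a minimizer on $\mathbb T$ restricts to a minimizer on $\Omega$, and we work on $\mathbb T$. Every set of nonpositive energy has boundary length at most a constant $C_0$.

In Steps 1 and 2 we find sets of nonpositive and minimal, or almost minimal, energy whose boundaries split into boundedly many paths as in Proposition 4.1. These paths lie in a fixed finite collection of patches, with the outer normal pointing upwards. The number $\eta$ can be taken as small as we wish.

*Step 1: The $\ell^1$ case.* Divide $\mathbb T$ into a fine regular lattice of rectangles, and let $E$ minimize the energy among unions of lattice cells. These minima converge to the true minimum as the lattice is refined. To see this, mollify the indicator of a minimizer, take cell averages, and select a level set by the coarea formula.

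Split $\partial E$ into closed lattice curves with $E$ on their left. Call a maximal straight side *extremal* if the two neighboring sides have opposite directions. Consider an extremal side of length $\ell$, shorter than the period, and the row of cells along it between its two neighbors. Let $\delta$ be the thickness of this row. The row lies entirely in $E$ or entirely in its complement, and three of its sides belong to $\partial E$. Switching it changes the energy by at most

$$-2\delta\min\alpha+\delta\ell\,(\operatorname{Lip}\alpha+2M).$$

Minimality gives $\ell\ge c>0$, independently of the lattice. So the number of extremal sides is bounded.

Cutting at their midpoints leaves arcs that are monotone in both coordinates. A closed curve without extremal sides is monotone and winds around $\mathbb T$, so there are boundedly many of these as well. A monotone arc is a 1-Lipschitz graph in one of four diagonal coordinate systems. We use four large squares as patches and cut the arcs into pieces of length at most $\eta$.

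*Step 2: The Euclidean case.* Take $E=\{S(f,\alpha)>s\}$, and let $\mathbf p$ be as in (2.2) for the denoising problem, reflected to $\mathbb T$. The coarea formula and lower semicontinuity give $G(1_E)=0$. By Lemma 2.3 with $\tau=1/\alpha$, the set $E$ minimizes $\operatorname{Per}(F)+\int_F\operatorname{div}(\mathbf p/\alpha)$. The integrand is bounded by a constant $\Lambda$. By the planar regularity theory for $\Lambda$-minimizers [20, Theorems 21.8 and 28.1] and the first variation, $\partial E$ consists of closed $C^{1,1}$ curves of curvature at most $\Lambda$. Their lengths are bounded below, so their number is bounded.

Let $z\in\mathbb T$ and let $\nu$ be a unit vector. Near $z$, the set $\Sigma$ consists of finitely many arcs issuing from $z$, each with a limiting tangent direction. Take $\nu$ as the $y$-axis, and choose $\kappa$ smaller than the moduli of all nonzero limiting slopes. A small square around $z$ is then a patch. Every sufficiently short arc of curvature at most $\Lambda$ that starts near $z$ with normal near $\nu$ satisfies the hypotheses of Proposition 4.1. By compactness of $\mathbb T\times S^1$, finitely many patches and a common $\eta$ suffice.

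*Step 3: Replacement.* Replace each piece $\gamma$ of $\partial E$ by the path $\tilde\gamma$ from Proposition 4.1. Different new paths may cross, so we consider the integer-valued function

$$w:=1_E+\sum_\gamma\big(1_{\{y<\tilde\gamma(x)\}}-1_{\{y<\gamma(x)\}}\big).$$

Each summand is taken in its own coordinates and is supported in the diamond of $\gamma$. The measure $\mathcal Dw$ is carried by the new paths, and

$$\mathrm{TV}_\alpha(w)+\int(s-f)w\le\mathcal E_s(E).$$

By the coarea formula, the left-hand side equals

$$\mathcal E_s(\{w\ge1\})+\sum_{k\ge2}\mathcal E_s(\{w\ge k\})+\sum_{k\le-1}\Big(\mathrm{TV}_\alpha(1_{\{w\le k\}})-\int_{\{w\le k\}}(s-f)\Big).$$

The sets in the two sums lie in the union of the diamonds, whose area is at most $C_0\eta$. For small $\eta$, the isoperimetric inequality makes every term in these sums nonnegative. Hence $E':=\{w\ge1\}$ satisfies $\mathcal E_s(E')\le\mathcal E_s(E)$, and $\mathcal D1_{E'}$ is supported in $\Sigma_\theta$ and boundedly many free arcs.

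This settles the Euclidean case. In the $\ell^1$ case we refine the lattice, keeping $\theta$ fixed. Along a subsequence the sets $E'$ converge in $L^1$ and the free segments converge. The limit set is a minimizer by lower semicontinuity, and it has the required form. ∎

## 5. Structure of the solution map.

Theorem 4.2 reduces (2.3) to a finite-dimensional problem whose objective is definable, but not necessarily subanalytic. We need to integrate the solution later, and (T3) requires subanalytic integrands. The next lemma confines the non-subanalytic part to a choice among finitely many candidates.

**Lemma 5.1.** *There are subanalytic families $E_1(\theta),\dots,E_m(\theta)$ of subsets of $\Omega$ and a definable function $\iota:\Theta\to\{1,\dots,m\}$ such that $E_{\iota(\theta)}(\theta)$ minimizes (2.3) for every $\theta\in\Theta$.*

*Proof. Step 1: Parametrization.* We use the original coordinates and fix a cell decomposition of the family $\Sigma_\theta$. By (T2), the indicator of the minimizer in Theorem 4.2 is a.e. equal to a sum of boundedly many terms,

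$$w_c=\sum_j\epsilon_j1_{\{x_j<x<x_j',\ 0<y<\gamma_j(x)\}},\qquad\epsilon_j\in\{-1,0,1\}.$$

Each graph $\gamma_j$ is either part of a cell of $\Sigma_\theta$ or a free arc inside some $\Omega_i$. The parameter $c$ lists the discrete choices, the abscissae $x_j,x_j'$, and the initial points, directions and lengths of the free arcs.

Let $\mathcal P$ be the subanalytic set of all $(\theta,c)$ of this form for which $w_c$ is a.e. the indicator of a set $E_c$. On $\mathcal P$ define

$$\mathcal L(\theta,c):=\sum_j\Big(|\epsilon_j|\int_{\gamma_j\cap\Omega}\alpha|\nu|\,\mathrm d\mathcal H^1+\epsilon_j\int_{x_j}^{x_j'}\!\!\int_0^{\gamma_j(x)}(s-f)\,\mathrm dy\,\mathrm dx\Big)+\int_{J_c}\alpha\,\mathrm d\mathcal H^1.$$

Here $|\nu|$ is the norm of the unit normal used in the total variation, and $J_c$ is the union of the vertical segments in $\Omega$ across which $w_c$ jumps. The function $\mathcal L$ is definable by (T3). We have $\mathcal L(\theta,c)\ge\mathcal E_s(E_c)$, and equality holds for the minimizer above if the $\gamma_j$ are chosen disjoint. So $\mathcal L(\theta,\cdot)$ attains its minimum, and each minimum point yields a minimizer of (2.3).

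The integral over $J_c$ is subanalytic, by section 2.2. For a graph in $\Sigma_\theta$, the $j$-th term is the integral from $x_j$ to $x_j'$ of a subanalytic function of $(\theta,x)$. For a free arc, (2.1) shows that it is such an integral plus an analytic function of $\theta$ and the parameters of the arc. Thus, for fixed discrete choices,

$$\mathcal L(\theta,c)=\mathcal L_0(\theta,c)+\sum_j\int_{x_j}^{x_j'}\psi_j(\theta,x)\,\mathrm dx\tag{5.1}$$

with subanalytic $\mathcal L_0$ and $\psi_j$.

*Step 2: Critical points.* Decompose $\mathcal P$ into subanalytic $C^1$ cells, with $\theta$ as the first coordinates, such that on each cell the discrete choices are constant and $\mathcal L_0$ is $C^1$. We also arrange that on each cell, each of $x_j,x_j'$ is either always or never among the finitely many points where $\psi_j(\theta,\cdot)$ is undefined or discontinuous. In the first case this abscissa is constant on each fiber of the cell.

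By (5.1), the restriction of $\mathcal L(\theta,\cdot)$ to each fiber is $C^1$, and its differential is subanalytic in $(\theta,c)$. Hence the set of critical points of these restrictions is subanalytic. It contains every minimum point of $\mathcal L(\theta,\cdot)$. Decompose it into $C^1$ cells $Z_1,\dots,Z_m$, refining the previous cells. The fibers of $Z_i$ are connected manifolds of critical points, so $\mathcal L(\theta,\cdot)$ is constant on each of them.

Choose a point $c_i(\theta)$ subanalytically in each nonempty fiber of $Z_i$, and put $E_i(\theta):=\{w_{c_i(\theta)}=1\}$. For empty fibers put $E_i(\theta):=\emptyset$. Let $\iota(\theta)$ be the least index that minimizes $\mathcal L(\theta,c_i(\theta))$ among the nonempty fibers. ∎

We can now prove the main result.

**Theorem 5.2.** *Let Assumption 2.2 hold, in the $\ell^1$ or the Euclidean case, and let $A\subset V\times W_+$ be compact and subanalytic. Then there are a bounded subanalytic function $U$ and a bounded definable map $b:A\to\mathbb R^n$ such that, for every $a=(f,\alpha)\in A$, the solution of* (P) *is*

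$$u(a)=U(\cdot,a,b(a))\quad\text{a.e. in }\Omega.\tag{5.2}$$

*In particular, $u(a)(z)$ has a representative that is definable in $(z,a)$.*

*Proof. Step 1: Denoising.* By (T2), the function $s\mapsto\iota(s,a)$ has boundedly many discontinuities. Let $b(a)$ list them, together with the values of $\iota$ between them. This map is definable. Any list $b$ of this kind determines a step function $\iota_b$, and we set

$$U(z,a,b):=-M+\big|\{s\in(-M,M):z\in E_{\iota_b(s)}(s,a)\}\big|.$$

The set of levels in this formula is a bounded union of points and intervals with subanalytic endpoints. So $U$ is subanalytic. For all but countably many $s$, the set $E_{\iota(s,a)}(s,a)$ agrees a.e. with $\{S(a)>s\}$. Fubini's theorem gives $S(a)=U(\cdot,a,b(a))$ a.e.

*Step 2: General $K$.* Since $B=\beta I+Q$, the optimality condition of (P) is equivalent to

$$u=S(d,\alpha/\beta),\qquad\beta d=K^*f-Qu.\tag{5.3}$$

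Here $d\in V$, and $d$ stays in a fixed closed ball of $V$ for $a\in A$. Apply Step 1 to this ball and the weights $\alpha/\beta$.

The element $Qu$ is determined by the moments $(u,\varphi)$, $\varphi\in V$. By (T3), $\int_\Omega U\varphi$ is a definable function of the parameters of $U$. Composing with $b$ shows that $(d,\alpha)\mapsto QS(d,\alpha/\beta)$ is definable. By uniqueness for (P), $d$ is the only solution in the ball of $\beta d+QS(d,\alpha/\beta)=K^*f$. So $d$ is a definable function of $a$, and we append it to $b$. ∎

**Corollary 5.3.** *In the setting of Theorem 5.2 there is $N$ such that the following holds for every $a\in A$.*

(a) *Apart from finitely many points and arcs of finite length, $\Omega$ is the union of at most $N$ connected open subanalytic sets, on each of which $u=u(a)$ is analytic. In particular, $\mathcal Du$ has no Cantor part, and at most $N$ values are taken on sets of positive measure.*

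(b) *In the $\ell^1$ case, on each of these sets $u$ depends only on $x$, or depends only on $y$, or satisfies*

$$Bu=K^*f\pm\partial_x\alpha\pm\partial_y\alpha$$

*with fixed signs.*

*Proof.* For (a), apply (T2) to $U$, with cells compatible with the $\Omega_i$.

For (b), by (5.3) it suffices to consider denoising. Take an open piece on which $u$ is not constant. The points at which $\nabla u\ne0$ and whose level set $\{u=s\}$ is null are dense in it. For such a level the minimizer of (2.3) is unique. By Theorem 4.2, the level curve through such a point lies in $\Sigma_\theta$ and finitely many horizontal and vertical segments. Therefore

$$\partial_xu\;\partial_yu\prod_{e\in\{-1,1\}^2}(u-f+e\cdot\nabla\alpha)=0$$

on a dense subset of the piece, and hence on all of it. The factors are analytic and the piece is connected, so one factor vanishes identically. ∎

**Remark 5.4.** Smoothness cannot replace analyticity. Let $f=f(x)$ be smooth and nondecreasing, strictly increasing near both ends, and constant on infinitely many interior intervals with distinct values. For a small constant weight, $S(f,\alpha)$ is a truncation of $f$ and retains all these flat zones.

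## 6. Differentiability of the unsmoothed lower-level problem.

We first show that, to first order, a change of the weight acts like a change of the data. This step needs no analyticity. Let $c_B>0$ be the coercivity constant of $B$, so that $u[\cdot,\alpha]$ is Lipschitz with constant $c_B^{-1}$.

**Lemma 6.1.** *Let $u=u[d,\alpha]$ and $\mathbf p$ satisfy (2.2). Let $g\in L^2(\Omega)$ and $h\in X$, and suppose that $\tau:=h/\alpha$ satisfies $|\tau|\le\frac12$. With $\hat g:=g+\operatorname{div}(\tau\mathbf p)$ we have*

$$\big|u[d+g,\alpha+h]-u[d+\hat g,\alpha]\big|_{L^2}\le c_B^{-1}\,(2|\tau|_{L^\infty})^{1/2}\,|\hat g|_{L^2}.$$

*Proof.* By (2.2), $u_1:=u[d+\hat g,\alpha]$ minimizes

$$\mathcal I(w):=\tfrac12(B(w-u),w-u)-(\hat g,w-u)+G(w),$$

and $u_2:=u[d+g,\alpha+h]$ minimizes $\mathcal I+G_\tau$. Both functionals vanish at $u$. With Lemma 2.3 this gives $G(u_1)\le|\hat g|^2_{L^2}/(2c_B)$ and $G(u_2)\le|\hat g|^2_{L^2}/c_B$. Both functionals are $c_B$-strongly convex. Adding the two growth inequalities yields

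$$c_B|u_1-u_2|_{L^2}^2\le G_\tau(u_1)-G_\tau(u_2)\le|\tau|_{L^\infty}\big(G(u_1)+G(u_2)\big),$$

and the claim follows. ∎

In particular, $u:V\times W_+\to L^2(\Omega)$ is locally Lipschitz.

**Theorem 6.2.** *Let Assumption 2.2 hold, in the $\ell^1$ or the Euclidean case, and let $a=(f,\alpha)\in V\times W_+$.*

(i) Directional differentiability. *For every $g\in L^2(\Omega)$ the limit*

$$\Phi(g):=\lim_{t\downarrow0}\frac{u[K^*f+tg,\alpha]-u(a)}t$$

*exists in $L^2(\Omega)$. The solution map of* (P) *is Hadamard directionally differentiable at $a$, as a map from $L^2(\Omega)\times X$ to $L^2(\Omega)$. For any $\mathbf p$ as in (2.2),*

$$u'(a;(g,h))=\Phi\Big(K^*g+\operatorname{div}\frac{h\,\mathbf p}\alpha\Big).\tag{6.1}$$

(ii) Semismoothness. *As $\xi\to0$ in $V\times W$,*

$$|u(a+\xi)-u(a)-u'(a+\xi;\xi)|_{L^2}=o(|\xi|).$$

(iii) Generic smoothness. *In the interior of any $A$ as in Theorem 5.2, the map $a\mapsto u(a)\in L^2(\Omega)$ is $C^1$ outside a closed definable set of lower dimension.*

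*Since $\operatorname{div}\mathbf p=Bu-K^*f$, the same differentiability properties hold for $\operatorname{div}\mathbf p$.*

*Proof. Step 1: Denoising.* Let $d\in V$ be given by (5.3), and put

$$\Phi^0_t(g):=t^{-1}\big(S(d+tg,\alpha/\beta)-S(d,\alpha/\beta)\big).$$

Let $g$ be a polynomial, and apply Theorem 5.2 with $V$ enlarged by $g$. Then $\Phi^0_t(g)(z)$ has a representative that is definable in $(z,t)$. By (T1) it has a limit as $t\downarrow0$ for every $z$. Since $|\Phi_t^0(g)|_{L^\infty}\le|g|_{L^\infty}$, dominated convergence along sequences gives convergence in $L^2(\Omega)$.

The maps $\Phi^0_t$ are firmly nonexpansive. By density they converge pointwise on $L^2(\Omega)$ to a firmly nonexpansive map $\Phi^0$, and $|\Phi^0(g)|_{L^\infty}\le|g|_{L^\infty}$.

*Step 2: Proof of* (i). The quotients $v_t$ in the definition of $\Phi(g)$ are bounded in $L^2(\Omega)$. As in (5.3), they satisfy $v_t=\Phi^0_t((g-Qv_t)/\beta)$. Since $Q$ has finite rank, every sequence $t\downarrow0$ has a subsequence along which $Qv_t$ converges. Then $v_t$ converges strongly to a solution of

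$$v=\Phi^0\big((g-Qv)/\beta\big).\tag{6.2}$$

For the difference $w$ of two solutions, firm nonexpansiveness gives $\beta|w|_{L^2}^2\le-(Qw,w)$, that is, $(Bw,w)\le0$. So the solution is unique, and $\Phi(g)$ exists.

The map $h\mapsto\operatorname{div}(h\mathbf p/\alpha)$ is linear and bounded from $X$ to $L^2(\Omega)$. Let $(g_t,h_t)\to(g,h)$. For the perturbation $(tK^*g_t,th_t)$, the right-hand side in Lemma 6.1 is $O(t^{3/2})$. Together with the Lipschitz continuity of $u[\cdot,\alpha]$, this proves (6.1) in the Hadamard sense.

*Step 3: Proof of* (ii). We work in a compact ball around $a$ and make two observations. First, by (5.2) and (T3), $(a_1,a_2)\mapsto(u(a_1),u(a_2))$ is definable. Hence so are the $L^2$-norms of finite linear combinations of values of $u$ and, by passing to limits, of directional derivatives. Second, $\operatorname{div}\mathbf p$ is uniformly bounded and the elements of $W$ are Lipschitz. So (6.1) and (6.2) give

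$$|u'(a_1;\xi)|_{L^\infty}\le C|\xi|\qquad\text{for }\xi\in V\times W.\tag{6.3}$$

Suppose that (ii) fails. By the first observation and (T1), there are $\epsilon>0$ and a definable $C^1$ curve $\xi(t)$, $0<t<t_0$, with $|\xi(t)|=t$, along which the left-hand side in (ii) is at least $\epsilon t$. By (T1) and the mean value theorem, $\xi(t)/t$ and $\xi'(t)$ have the same limit as $t\downarrow0$.

The curve $\phi(t):=u(a+\xi(t))$, with $\phi(0):=u(a)$, is Lipschitz near zero. Its right derivative is $\phi'(t)=u'(a+\xi(t);\xi'(t))$. For each $t$, this function agrees a.e. with the pointwise right derivative of the representative (5.2). The latter is definable in $(z,t)$, so it has a limit as $t\downarrow0$ for every $z$. By (6.3), $\phi'(t)$ converges in $L^2(\Omega)$. Its mean $(\phi(t)-\phi(0))/t$ has the same limit, and so does $u'(a+\xi(t);\xi(t)/t)$. This contradicts the choice of the curve.

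*Step 4: Proof of* (iii). Let $\xi$ be a basis vector of $V\times W$. The map $a\mapsto u'(a;\xi)$ is locally a pointwise limit of continuous maps, so its set of discontinuities is meager. This set is definable by Step 3, and therefore its closure has lower dimension. Outside the union of these closures, the locally Lipschitz map $u$ has continuous right partial derivatives. Hence it is $C^1$ there. ∎

## 7. The bilevel problem for choosing $\alpha$.

Let $f\in V$, $\lambda>0$, $p\ge2$ and $0<\underline\sigma\le\overline\sigma$. For a window $\omega\in L^\infty(\Omega\times\Omega)$, the upper-level term of [17] is

$$j(u):=F\Big(\int_\Omega\omega(\cdot,z')(Ku-f)^2(z')\,\mathrm dz'\Big),$$

$$F(v):=\frac12\int_\Omega\max(v-\overline\sigma^2,0)^2+\frac12\int_\Omega\min(v-\underline\sigma^2,0)^2.$$

The functional $j$ is continuously differentiable on $L^2(\Omega)$. Suppose that $W$ contains the constants, and fix numbers $0<\underline\alpha<\overline\alpha$.

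**Problem $(\mathbb P_W)$.** With $r(\alpha):=\frac\lambda p|\alpha|^p_{W^{1,p}(\Omega)}$,

$$\text{minimize}\quad\hat J(\alpha):=j(u(f,\alpha))+r(\alpha)\quad\text{over }\mathcal A:=\{\alpha\in W:\underline\alpha\le\alpha\le\overline\alpha\}.$$

The set $\mathcal A$ is compact, convex and subanalytic. We fix an inner product on $W$. A weight $\alpha\in\mathcal A$ is called *stationary* if $0\in\partial\hat J(\alpha)+N_{\mathcal A}(\alpha)$, where $\partial$ is the Clarke subdifferential and $N_{\mathcal A}$ is the normal cone.

**Theorem 7.1.** *Let Assumption 2.2 hold, in the $\ell^1$ or the Euclidean case.*

(i) *Near $\mathcal A$, the function $\hat J$ is Lipschitz and directionally differentiable. Every local solution $\alpha$ of $(\mathbb P_W)$ satisfies*

$$\Big(j'(u),\Phi\Big(\operatorname{div}\frac{h\,\mathbf p}\alpha\Big)\Big)+r'(\alpha;h)\ge0\qquad\text{for all }h\in\mathcal A-\alpha,$$

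*with $u$, $\mathbf p$ and $\Phi$ taken at $(f,\alpha)$.*

(ii) *Suppose in addition that $p$ is rational and that $\omega(z,z')=\sum_{i=1}^m\rho_i(z)\omega_i(z')$ with bounded subanalytic $\rho_i,\omega_i$. Then $\hat J$ is definable and semismooth near $\mathcal A$. The stationary set has finitely many connected components, and $\hat J$ is constant on each of them.*

(iii) *Under the assumptions of* (ii)*, let $\zeta$ be a measurable selection of $\partial\hat J$, and let $t_k>0$ satisfy $\sum t_k=\infty$ and $\sum t_k^2<\infty$. For $\alpha_0\in\mathcal A$ put*

$$\alpha_{k+1}=\operatorname{proj}_{\mathcal A}\big(\alpha_k-t_k\zeta(\alpha_k)\big).$$

*Then $\hat J(\alpha_k)$ converges, and every accumulation point of $(\alpha_k)$ is stationary.*

The condition on $\omega$ holds, for instance, if one rectangular averaging window is attached to each pixel.

*Proof.* Part (i) follows from Lemma 6.1, Theorem 6.2 and the chain rule.

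For (ii), write $Ku-f=ku+Tu-f$. The element $Tu\in V$ is determined by the moments $(u,\varphi)$, $\varphi\in V$, so it is definable in $\alpha$. By (5.2), $(Ku-f)^2$ is thus a bounded subanalytic function of $z$ and of finitely many definable functions of $\alpha$. By (T3), the numbers $v_i:=\int_\Omega\omega_i(Ku-f)^2$ are definable in $\alpha$. Again by (T3), $F(\sum_iv_i\rho_i)$ is definable in $(v_1,\dots,v_m)$, and $r$ is definable. Hence $\hat J$ is definable. A definable locally Lipschitz function is semismooth [3].

The stationary set is definable. It therefore has finitely many components, and any two points of a component are joined within it by an absolutely continuous curve $\alpha(t)$. For a definable locally Lipschitz function one has, for a.e. $t$,

$$\tfrac{\mathrm d}{\mathrm dt}\hat J(\alpha(t))=\langle\zeta,\alpha'(t)\rangle\quad\text{for all }\zeta\in\partial\hat J(\alpha(t));$$

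see [9, section 5]. Choose $\zeta\in-N_{\mathcal A}(\alpha(t))$. Since the curve stays in $\mathcal A$ on both sides of $t$, the right-hand side vanishes. So $\hat J$ is constant on each component.

Part (iii) is the convergence theorem of [9, section 6] for the projected subgradient method. It applies to a definable locally Lipschitz objective on a closed definable set whenever the iterates are bounded, and here $\mathcal A$ is compact. ∎

## 8. Conclusion.

For piecewise analytic data and weights on a rectangle, and operators as in Assumption 2.2, the exact solution of the weighted total variation model has bounded complexity on compact finite-dimensional parameter sets. This identifies the features that a weight can produce and yields differentiability without smoothing. With finite-dimensional weights and finitely many windows, the bilevel problem falls within the scope of tame optimization.

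Several questions remain open. Our bounds are not effective, and their growth with the number of pixels is unknown. We prove that the operator $\Phi$ exists but do not describe it by an explicit linearized problem, which would be useful for computing subgradients. Solutions of $(\mathbb P)$ over all of $W^{1,p}(\Omega)$ are not known to be piecewise analytic, so Theorem 7.1 does not cover them. We also do not treat the limit of the smoothed optimality systems of [17]. Finally, the argument of section 3 is specific to curves and gives no information in three dimensions.
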